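# Submodel Enumeration with Protected Transitions Is Easy or Hard for Each Universal CTL* Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fröhlich and Meier showed that enumerating the submodels of a Kripke model that satisfy a CTL formula is hard when the formula is part of the input. We fix the formula and allow the input to protect some transitions from deletion. For this problem we prove a dichotomy covering every formula of universal CTL\*, and hence universal CTL and LTL. Either the satisfying submodels can be enumerated with polynomial delay and polynomial space, or their existence is NP-complete and their enumeration is DelNP-complete. The criterion separating the two cases is decidable. Every conservative constraint satisfaction problem occurs in the classification, already for formulas whose only temporal operator is AX. The algorithms also apply without protected transitions, whereas the hardness results need them.

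## 1 Introduction

A system that fails its specification can often be repaired by forbidding some of its transitions. Fröhlich and Meier [12] studied the task of listing all such repairs, that is, all submodels of a Kripke model that satisfy a CTL formula. They proved it DelNP-complete for every nonempty set of CTL operators, and found two tractable fragments with restricted Boolean connectives.

The formulas in their reductions grow with the instance. In applications, the specification is usually short and the model is large. This leaves a basic question: *for which specifications can the repairs be listed efficiently?*

We study this question for models in which some transitions are *protected*. There are two reasons to include them. A repair cannot forbid a move of the environment. Moreover, the extension method used in [10, 12] builds a solution one decision at a time, and a decision to keep a transition protects it for the rest of that branch.

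**Example 1.** For $\mathsf{AG\,AF}\,p$, finding a repair amounts to solving a Büchi game. This is easy, because such games can be won without memory. For $\mathsf{AG\,AF}\,p\wedge\mathsf{AG\,AF}\,q$, memory matters and the problem is NP-complete. Memory does not explain everything, however. For one fixed formula, finding a repair is equivalent to solving linear equations modulo 2 (Theorem 17).

**Contributions.** Let $\mathrm{Enum}(\varphi)$ be the problem of enumerating the submodels that satisfy $\varphi$ and respect the protected transitions. Let $\mathrm{Extend}(\varphi)$ be its extension problem. Both are defined in Section 3. We introduce a property of formulas called *tameness* and prove the following.

**Theorem 2.** *Let $\varphi$ be a fixed formula of universal CTL\*.*

1. *If $\varphi$ is tame, then $\mathrm{Extend}(\varphi)\in\mathsf P$, and $\mathrm{Enum}(\varphi)$ can be solved with polynomial delay and polynomial space.*
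2. *Otherwise, $\mathrm{Extend}(\varphi)$ is NP-complete, even with no prescribed deletions, and $\mathrm{Enum}(\varphi)$ is DelNP-complete.*

*It is decidable whether a given formula is tame.*

Part 1 includes the original problem of [12], in which no transition is protected. Part 2 makes no claim about that special case.

The algorithm combines a game solver with a constraint solver. We use the dichotomy for constraint satisfaction problems (CSPs) as a black box. Some result of this kind is unavoidable: by Theorem 17, our dichotomy implies Bulatov's dichotomy for conservative CSPs [5].

**Related works.** CTL supervisory control and CTL model repair are NP-complete when the formula is part of the input [1, 2]. Our protected transitions are the uncontrollable transitions of that literature. Kupferman and Shenwald [16] study games with memoryless players for standard classes of linear-time objectives. Bagan, Bonifati and Groz [3] classify regular simple path queries one language at a time.

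The $\omega$-regular objectives that never need memory were characterised by Casares and Ohlmann [8]. Newman and Plummer, and independently Colcombet and Idir, gave characterisations by local conditions on words (see [19]). Our merging condition adapts ideas from that work, and the three cases of Lemma 8 parallel those local conditions. The circuits of Lemma 13 build on the tree-like counterexamples of Clarke, Jha, Lu and Veith [9].

**Organisation.** Section 2 fixes notation. Section 3 defines tameness and proves the lower bounds. Section 4 gives the algorithm and completes the proof of Theorem 2. Section 5 lists open problems.

## 2 Preliminaries

**Universal CTL\*.** State formulas $\chi$ and path formulas $\psi$ are given by
$$\chi::=\top\mid\bot\mid p\mid\neg p\mid\chi\wedge\chi\mid\chi\vee\chi\mid\mathsf A\psi,$$
$$\psi::=\chi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf R\,\psi,$$
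with the usual semantics. A *universal formula* is a state formula of this grammar. We fix a finite set of propositions and let $\Sigma$ be its power set.

A *model* $\mathcal M=(W,R,\eta,r)$ has a finite set of worlds $W$, a total transition relation $R$, a labelling $\eta\colon W\to\Sigma$, and a root $r$. We write $\mathcal M_w$ for the same model rooted at $w$, and $\sim$ for bisimilarity. A *submodel* arises by deleting worlds and transitions. It must be total and contain the root, and all its worlds must be reachable from the root. These are the connected submodels of [12].

We use the following standard facts [11, 14, 15].

- CTL\* is invariant under bisimulation and translates into monadic second-order logic (MSO).
- CTL\* satisfiability is decidable, and satisfiable formulas have finite models.
- Model checking a fixed formula takes polynomial time.
- If $h$ is a label-preserving homomorphism between models and a universal formula holds at $h(w)$, then it holds at $w$. In particular, universal formulas are preserved in submodels.

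**Enumeration complexity.** DelP is the class of problems enumerable with polynomial delay. DelNP also allows polynomial-size queries to an NP oracle. If deciding whether a solution exists is NP-hard, then the enumeration problem is DelNP-hard under D-reductions [10, Theorem 13].

**Constraint satisfaction.** For a set $\Gamma$ of relations over a finite set $B$, the problem $\mathrm{CSP}(\Gamma)$ asks whether a conjunction of constraints from $\Gamma$ is satisfiable. Let $f\colon B^p\to B$ with $p\ge2$. The operation $f$ *preserves* a relation if applying it coordinatewise to any $p$ tuples of the relation gives a tuple of the relation. It is *cyclic* if $f(b_1,\dots,b_p)=f(b_2,\dots,b_p,b_1)$, and *conservative* if it always returns one of its arguments.

**Proposition 3.** *Let $\Gamma$ be a finite set of relations over a finite set $B$.*

1. *If a cyclic operation preserves $\Gamma$, then $\mathrm{CSP}(\Gamma)\in\mathsf P$* [6, 20].
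2. *Suppose $\Gamma$ contains all unary relations and, for some prime $p>|B|$, no $p$-ary cyclic operation preserves $\Gamma$. Then $\mathrm{CSP}(\Gamma)$ is NP-complete* [4, 7].

## 3 Complexity of Submodel Extension

A submodel *respects* a set $P\subseteq R$ if it contains every transition of $P$ whose source it contains.

> **Problem:** $\mathrm{Enum}(\varphi)$
> **Input:** A model $\mathcal M$ and a set $P$ of protected transitions.
> **Task:** Output all submodels that satisfy $\varphi$ and respect $P$.

> **Problem:** $\mathrm{Extend}(\varphi)$
> **Input:** A model $\mathcal M$ and sets $P,\Delta$ of transitions.
> **Question:** Does some submodel satisfy $\varphi$, respect $P$ and avoid $\Delta$?

**Lemma 4.** *We have $\mathrm{Extend}(\varphi)\in\mathsf{NP}$ and $\mathrm{Enum}(\varphi)\in\mathsf{DelNP}$. If $\mathrm{Extend}(\varphi)\in\mathsf P$, then $\mathrm{Enum}(\varphi)$ can be solved with polynomial delay and polynomial space.*

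*Proof.* For membership in NP, guess and check the submodel.

To enumerate, start from $(P,\emptyset)$. At a pair $(P',\Delta)$, take a transition outside $P'\cup\Delta$ whose source is reachable from the root along $P'$. Branch by adding it to $P'$ or to $\Delta$. Every solution for $(P',\Delta)$ contains the source, so the two branches partition these solutions. If there is no such transition, the only possible solution is the part reachable along $P'$.

Traverse this tree depth first, entering only positive instances of $\mathrm{Extend}(\varphi)$. Its depth is at most $|R|$, and each leaf gives a new solution. ∎

### From submodels to policies

An *arena* $\mathcal A$ is a finite total labelled graph whose worlds are divided into *fixed worlds* and *choice worlds*. A *policy* $\sigma$ selects one successor for each choice world. Deleting the other transitions of the choice worlds gives $\mathcal A^\sigma$.

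> **Problem:** $\mathrm{Policy}(\kappa)$
> **Input:** An arena $\mathcal A$ and a nonempty set $I$ of initial worlds.
> **Question:** Is there a policy $\sigma$ with $\mathcal A^\sigma_w\models\kappa$ for all $w\in I$?

We call such a policy *satisfying*.

**Lemma 5.** *From a universal formula $\varphi$ one can compute universal formulas $\kappa_1,\dots,\kappa_m$, its* components, *with the following properties.*

1. *If every $\mathrm{Policy}(\kappa_i)$ is in $\mathsf P$, then so is $\mathrm{Extend}(\varphi)$.*
2. *Every $\mathrm{Policy}(\kappa_i)$ reduces in polynomial time to $\mathrm{Extend}(\varphi)$ with $\Delta=\emptyset$.*

*Proof.* Unfolding $\mathsf U$ and $\mathsf R$ and passing to conjunctive normal form gives $\mathsf A\psi\equiv\bigwedge_j(\chi_j\vee\mathsf{AXA}\psi_j)$. Here each $\chi_j$ is a disjunction of state subformulas of $\psi$. By induction, and since $\mathsf{AX}$ commutes with conjunction,
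$$\varphi\equiv\bigvee_{i=1}^m(a_i\wedge\mathsf{AX}\kappa_i),$$
where $a_i\in\Sigma$ specifies the label of the root. Remove redundant disjuncts one at a time. Afterwards, $\kappa_i\wedge\neg\kappa_j$ has a model $Z_{ij}$ whenever $i\ne j$ and $a_i=a_j$.

(1) Delete $\Delta$. Repeatedly discard any world that has lost a protected outgoing transition or has no successor left. No solution contains such a world, so reject if the root is discarded. Make every world with protected outgoing transitions fixed, keeping only those transitions. Make all other worlds choice worlds.

Since $\varphi$ is preserved in submodels, the instance is positive exactly when some policy makes $\varphi$ true at the root. If the root is a choice world, try each successor in turn and fix it. Then solve $\mathrm{Policy}(\kappa_i)$ for each $i$ with $a_i=\eta(r)$, taking the successors of the root as initial worlds.

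(2) Add fixed copies of the models $Z_{ij}$. Add a fixed root labelled $a_i$ whose successors are their roots and the worlds of $I$. Protect all transitions leaving fixed worlds. The copies exclude every disjunct except the $i$th. Thus a satisfying submodel exists exactly when a satisfying policy does. ∎

From now on we fix a universal formula $\kappa$.

### Contexts and types

A *gadget* is a finite labelled graph. Its worlds without successors are its *holes*. To *plug* a model into a hole, identify the hole with the root of a fresh copy of the model. Their labels must agree.

A *context* $C$ is a rooted gadget with one hole. The hole may be the root, and it may be unreachable. We write $C[t]$ for the result of plugging in $t$, and $CD$ for the context $C[D]$.

A model or context is *thin* if its root has exactly one successor. An *$a$-loop* is a thin context whose root and hole are both labelled $a$. Identifying the two gives a thin model $C^\omega$. Finally, $a\cdot t$ denotes the thin model obtained by putting a new root labelled $a$ in front of $t$.

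For models $t,t'$ with the same root label, define two preorders:

- $t\sqsupseteq t'$ if $C[t']\models\kappa$ implies $C[t]\models\kappa$ for every context $C$;
- $t\succeq t'$ if $C[t]\sqsupseteq C[t']$ for every thin context $C$.

The second preorder compares models as they are seen after a choice has been made. Write $\equiv$ and $\approx$ for the respective equivalences. The classes of $\equiv$ are called *types*.

Bisimilar models have the same type. By composing contexts, we see that $\sqsupseteq$ implies $\succeq$ and that plugging is monotone for both preorders. Monotonicity extends to several holes by treating one hole at a time.

A *test* is a context $T=T'C$ with $C$ thin. It *accepts* $t$ if $T[t]\models\kappa$. Thus $t\succeq t'$ means that every test accepting $t'$ accepts $t$.

**Lemma 6.** *There are finitely many types, and the type of a model is computable in polynomial time. Every class of models that is upward closed under $\sqsupseteq$ is defined by a universal formula.*

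*Proof.* Let $\Theta$ consist of the formulas $\mathsf A\psi$, where $\psi$ is a positive Boolean combination of subformulas of $\kappa$. Up to equivalence, $\Theta$ is finite. The *profile* of a model consists of its root label and the members of $\Theta$ that it satisfies.

Suppose $t$ and $t'$ have the same root label, and $t$ satisfies every member of $\Theta$ that $t'$ satisfies. We claim that $t\sqsupseteq t'$. Fix a context $C$. We show by induction that every state subformula of $\kappa$ true at a world of $C$ in $C[t']$ is true there in $C[t]$.

Only $\mathsf A\psi$ needs an argument. A path avoiding the hole occurs in both models, so induction and positivity apply. Any other path consists of a finite prefix $\rho$ avoiding the hole, followed by a path of $t$. Unfold $\psi$ along $\rho$, using the truth values of state subformulas in $C[t']$. What remains is a positive Boolean combination $\psi'$ of subformulas with $t'\models\mathsf A\psi'$. Hence $t\models\mathsf A\psi'$. By induction and positivity, the whole path satisfies $\psi$ in $C[t]$.

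Consequently, the profile determines the type. An upward closed class is defined by the disjunction, over the profiles of its members, of the conjunction of the profile. ∎

### Three conditions

Let $\mathcal T$ be the set of types that contain a thin model. We identify each of them with a fixed thin representative.

A *network* $G$ is a gadget with a nonempty set of initial worlds. An *assignment* $s$ gives each hole a member of $\mathcal T$ with the matching label. It is a *solution* if $\kappa$ holds at every initial world of $G[s]$.

A type $\alpha\in\mathcal T$ with label $a$ is *safe* if every $a$-loop $C$ with $C[\alpha]\equiv\alpha$ satisfies $C^\omega\succeq\alpha$. Informally, a choice of safe type does no harm by closing a cycle. Define
$$\alpha\lhd\beta\quad\text{if}\quad\alpha\prec\beta,\quad\text{or}\quad\alpha\approx\beta,\ \alpha\ne\beta\text{ and }\alpha\text{ is not safe}.$$

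**Definition 7.** The three *conditions* on $\kappa$ are as follows.

- **Merging.** For every label $a$ and all $a$-loops $C,D$, some $t\in\{C^\omega,D^\omega\}$ satisfies both $t\succeq(CD)^\omega$ and $t\succeq(DC)^\omega$.
- **Exchange.** Let $s,s'$ be solutions of a network, and let $x\ne x'$ be holes with $s'(x)\lhd s(x)$ and $s(x')\lhd s'(x')$. Then some solution agrees with $s$ at $x$, with $s'$ at $x'$, and with $s$ or $s'$ at each other hole.
- **Symmetry.** For the least prime $p>|\mathcal T|$, some conservative cyclic operation $f\colon\mathcal T^p\to\mathcal T$ preserves the solution set of every network.

A universal formula is *tame* if all its components satisfy all three conditions.

Applied to loops with unreachable holes, Merging says that any two thin models with the same root label are comparable under $\succeq$.

The conjunction in Example 1 is its own component and violates Merging. To see this, let $C$ pass through a world labelled $\{p\}$ and $D$ through one labelled $\{q\}$, with all other labels empty.

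We now show that the failure of any condition makes $\mathrm{Policy}(\kappa)$ NP-hard. Two constructions are used repeatedly.

First, we describe choice worlds by their *options*. An option is a thin model, or an expression $C[w]$ where $C$ is a thin context and $w$ is a world of the arena. For each option we add a fresh fixed copy, identifying its hole, if any, with $w$. The choice world gets a transition to the successor of the copy's root. Selecting that transition makes the choice world bisimilar to the option.

Second, let $T=T'C$ be a test. The gadget $\mathrm{Or}_T(w_1,\dots,w_k)$ is a fixed copy of $T'$ whose root is initial and whose hole is replaced by a choice world with options $C[w_1],\dots,C[w_k]$. Once the rest of the policy is chosen, this initial world can be satisfied exactly when $T$ accepts some $w_i$.

The next two reductions start from the NP-complete problem Monotone SAT [13]. In its instances, each clause is entirely positive or entirely negative.

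### Condition Merging

**Lemma 8.** *If Merging fails, then $\mathrm{Policy}(\kappa)$ is NP-hard.*

*Proof.* **Case 1: two thin models $t,t'$ with the same root label are incomparable under $\succeq$.** There is a test $T$ accepting $t$ but not $t'$, and a test $T^*$ accepting $t'$ but not $t$. Give each variable a choice world with options $t,t'$. Use $\mathrm{Or}_T$ for the positive clauses and $\mathrm{Or}_{T^*}$ for the negative clauses. Satisfying policies then correspond to satisfying truth assignments.

Suppose now that Case 1 does not apply. Let the $a$-loops $C,D$ violate Merging, and put $X=(CD)^\omega$ and $Y=(DC)^\omega$. Then $X\sim C[Y]$ and $Y\sim D[X]$. By symmetry assume $X\succeq Y$. It follows that $C^\omega\prec X$ and $D^\omega\prec X$.

For any two thin models strictly below $X$, some test accepts $X$ and rejects both. Indeed, it suffices to separate $X$ from the larger of the two.

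**Case 2: $Y\prec X$.** Let $T$ accept $X$ and reject $Y$ and $C^\omega$. For each literal $\ell$, create a choice world $w_\ell$ with options $C[w_{\bar\ell}]$ and $Y$.

Under any policy, $w_\ell$ is bisimilar to $X$, $Y$ or $C^\omega$. It is accepted by $T$ exactly when it takes its first option and $w_{\bar\ell}$ takes its second. Thus either literal of a variable can be accepted, but never both. Adding $\mathrm{Or}_T$ for each clause completes the reduction.

**Case 3: $Y\approx X$.** Call a model $t$ *high* if $t\succeq X$. Since $C[X]\approx C[Y]\sim X$ and $D[X]\sim Y$, both $C$ and $D$ map high models to high models. Therefore, for a word $v$ over $\{C,D\}$, whether $v^\omega$ is high is invariant under rotation of $v$.

Consider the words
$$CDCDCD,\qquad CCDCD,\qquad CCCD,\qquad CCC.$$
The first has a high $\omega$-power and the last does not. Each arises from its predecessor by deleting one $D$. After a rotation, we obtain nonempty words $v_1,v_2,v_3$ such that $(v_1v_2Dv_3)^\omega$ is high and $(v_1v_2v_3)^\omega$ is not. Let $T$ accept $X$ and reject both $D^\omega$ and $(v_1v_2v_3)^\omega$.

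Create the following worlds, all labelled $a$:

- for each literal $\ell$, a choice world $w_\ell$ with options $D[w_{\bar\ell}]$ and $v_3[z]$;
- for each clause $j$, a choice world $c_j$ with an option $v_2[w_\ell]$ for each of its literals;
- a world $z$, built as if it had the options $v_1[c_j]$ for all $j$, but declared fixed.

The initial worlds are the roots of fixed copies of $T[z]$ and of all $T[w_\ell]$.

Given a satisfying truth assignment, let true literals take their first option and false literals their second. Let each $c_j$ select a true literal. Then $z\sim(v_1v_2Dv_3)^\omega$, so $z$ and all $w_\ell$ are high. Hence the policy is satisfying.

Conversely, consider a satisfying policy. The worlds $w_\ell$ and $w_{\bar\ell}$ cannot both take their first option, since they would be bisimilar to $D^\omega$. Suppose some $c_j$ selects a literal that takes its second option. Deleting all transitions of $z$ except the one for $j$ then makes $z$ bisimilar to $(v_1v_2v_3)^\omega$. Deletion preserves $\kappa$, which contradicts the choice of $T$. So the literals taking their first option are consistent and meet every clause. ∎

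### Condition Exchange

**Lemma 9.** *If Exchange fails, then $\mathrm{Policy}(\kappa)$ is NP-hard.*

*Proof.* Let $G,s,s',x,x'$ witness the failure. Put $\alpha=s'(x)$, $\beta=s(x)$, $\alpha'=s(x')$ and $\beta'=s'(x')$. Then $\alpha\lhd\beta$ and $\alpha'\lhd\beta'$.

For each positive clause we build an arena with a choice world $o_i$ for each of its $k$ literal occurrences. One option of $o_i$ is $\beta$, and we call $o_i$ *selected* if it takes this option. We require two properties:

- every satisfying policy selects some $o_i$;
- every nonempty set of occurrences is the selected set of a satisfying policy in which the other occurrences have type $\alpha$.

If $\alpha\prec\beta$, the second option of $o_i$ is $\alpha$. Add $\mathrm{Or}_T(o_1,\dots,o_k)$ for a test $T$ that accepts $\beta$ and rejects $\alpha$. Both properties follow.

Otherwise, $\alpha\approx\beta$ and $\alpha$ is not safe. There are a loop $C$ with $C[\alpha]\equiv\alpha$ and a test $T$ that accepts $\alpha$ and rejects $C^\omega$. The test also accepts $\beta$. Since $C$ is thin, $C[\beta]\equiv\alpha$. Let the second option of $o_i$ be $C[o_{i+1}]$, with indices modulo $k$, and make the root of a fixed copy of $T[o_1]$ initial. If nothing is selected, then $o_1\sim C^\omega$ is rejected. Otherwise, going backwards from a selected world shows that all unselected worlds have type $\alpha$. Again both properties hold.

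Treat the negative clauses in the same way, using $\alpha',\beta'$. For every positive occurrence $o$ and negative occurrence $o'$ of the same variable, add a fixed copy of $G$ with its initial worlds. Identify $x$ with $o$ and $x'$ with $o'$. Replace each other hole $y$ by a choice world with options $s(y),s'(y)$.

By the failure of Exchange, no satisfying policy selects both $o$ and $o'$. The selected occurrences therefore give a satisfying truth assignment. Conversely, given such an assignment, select exactly the true occurrences. Every pair $(o,o')$ then has the types $(\beta,\alpha')$ or $(\alpha,\beta')$. Its copy of $G$ can be completed by $s$ or $s'$, respectively. ∎

### Condition Symmetry

Let $\mathrm{Net}(\kappa)$ be the following problem. Given a network and a list $L_x\subseteq\mathcal T$ for each hole $x$, decide whether some solution has $s(x)\in L_x$ for all $x$.

**Lemma 10.** *If Symmetry fails, then $\mathrm{Policy}(\kappa)$ is NP-hard.*

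*Proof.* There are finitely many conservative cyclic operations of arity $p$ on $\mathcal T$. For each, choose a network whose solution set it does not preserve. Let $\Gamma$ consist of these solution sets and all unary relations. An operation preserving all unary relations is conservative. Hence $\mathrm{CSP}(\Gamma)$ is NP-complete by Proposition 3.

Given an instance, take a copy of the appropriate network for each constraint given by a solution set. Identify holes carrying the same variable, and turn the remaining, unary constraints into lists. If the labels of identified holes disagree, or a variable has no admissible value, the instance is negative. Otherwise, replace each hole by a choice world whose options are the members of its list with the matching label. Make all other worlds fixed. The result is an equivalent instance of $\mathrm{Policy}(\kappa)$. ∎

## 4 The tractable side

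Each condition supplies one part of the algorithm. Merging gives a policy that is optimal for $\succeq$. Symmetry lets us solve networks. Exchange reconciles the two.

### Optimal policies

A *cover* of an arena $\mathcal A$ is a finite total labelled graph $N$ with a label-preserving homomorphism $h\colon N\to\mathcal A$ such that, for every world $u$:

- if $h(u)$ is fixed, $h$ maps the successors of $u$ bijectively onto those of $h(u)$;
- if $h(u)$ is a choice world, $u$ has exactly one successor.

We say that $u$ lies *above* $h(u)$. Covers are the outcomes of finite-memory strategies. In particular, every $\mathcal A^\sigma$ is a cover. The next lemma is a standard game construction (compare [17]).

**Lemma 11.** *Fix a universal formula $\chi$. Given an arena and a world $w$, one can compute in polynomial time a cover in which a world above $w$ satisfies $\chi$, or report that none exists.*

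*Proof.* Consider the following game from $w$. At each world, Eve announces a set of state subformulas of $\chi$. The next world is chosen by Eve at a choice world and by her opponent at a fixed world. Eve wins if all of the following hold.

- Her first announcement contains $\chi$.
- Every announcement is locally consistent with the label and the Boolean connectives.
- Whenever she announces $\mathsf A\psi$, the play from that point satisfies $\psi$, with its maximal state subformulas read from the announcements.

This is a fixed $\omega$-regular condition. The product with a deterministic parity automaton has linear size and a fixed number of priorities. We can therefore decide the winner in polynomial time and, if Eve wins, compute a positional winning strategy in the product [14].

If a suitable cover exists, Eve wins by following it and announcing the true subformulas. Conversely, the pairs of a world and an automaton state that are reachable under her positional winning strategy form a cover. By induction on formulas and positivity, every announced formula is true in this cover. ∎

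**Lemma 12.** *Assume Merging. Given an arena $\mathcal A$, one can compute in polynomial time a policy $\sigma$ such that $\mathcal A^\sigma_{h(u)}\succeq N_u$ for every cover $(N,h)$ and every world $u$ of $N$.*

We call such a policy *optimal*.

*Proof.* For each type $\theta$, Lemma 6 gives a universal formula defining $\{t:t\succeq\theta\}$. Apply Lemma 11 to each of these formulas and each world. Let $N$ be the disjoint union of the covers found. Every world of every cover is then dominated under $\succeq$ by a world of $N$ above the same world of $\mathcal A$. We shrink $N$ while maintaining this property.

Suppose two worlds $x\ne y$ lie above the same choice world. Let $C$ be $N$ rooted at $x$, with $y$ turned into a hole. Define $D$ symmetrically. Both are loops, and
$$N_x\sim(CD)^\omega,\qquad N_y\sim(DC)^\omega.$$
By Merging, we may assume that $C^\omega$ dominates both. Computing types tells us which direction to use.

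Redirect all transitions entering $y$ to $x$, and delete $y$. The result $N'$ is a cover with $N'_x\sim C^\omega$. For any other world $u$, let $G$ be $N$ rooted at $u$, with $x$ and $y$ turned into holes. Then
$$N'_u\sim G[C^\omega,C^\omega]\succeq G[N_x,N_y]\sim N_u.$$
So the property is maintained.

After polynomially many steps, exactly one world lies above each choice world. Their successors define a policy $\sigma$, and $h$ is a bisimulation from the final cover onto $\mathcal A^\sigma$. ∎

### Solving networks

Proposition 3 does not apply directly to $\mathrm{Net}(\kappa)$. A network describes a relation of unbounded arity, and it does so succinctly, by conditions on infinite paths. We first replace the network by an acyclic circuit.

A *block* is a finite labelled graph with a set of *entries* and a set of *exits*. It need not be total. We use the following operations.

- $0$ is the empty block.
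- $B+B'$ is the disjoint union.
- $B\cdot B'$ is the disjoint union with added transitions from all exits of $B$ to all entries of $B'$. It has the entries of $B$ and the exits of $B'$.
- $B^+$ adds transitions from all exits of $B$ to all its entries.
- $a(B)$ adds a world labelled $a$ with transitions to all entries of $B$. This new *root* is the only entry and the only exit.

Terms and circuits over these operations may have labelled variables. Under an assignment $s$, a variable $x$ denotes the model $s(x)$, with its root as the only entry and with no exit. A block is *good* if it is total and $\kappa$ holds at all its entries.

**Lemma 13.** *From a network $G$ one can compute in polynomial time a circuit $Z$, whose variables are the holes of $G$, such that $Z[s]$ is good exactly when $s$ solves $G$.*

*Proof.* The *depth* of a formula is its nesting depth of $\mathsf A$. For each $d$ up to the depth of $\kappa$ and each world $u$ of $G$, we construct a gate $B_d(u)$. Under every assignment $s$, its value has a single entry, its root, and satisfies two invariants.

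1. It is total and has a label-preserving homomorphism to $G[s]$ sending its root to $u$.
2. Every state subformula of $\kappa$ of depth at most $d$ that fails at $u$ in $G[s]$ fails at its root.

For a hole $x$, put $B_d(x)=x$. Now let $u$ be any other world, and write $\langle v\rangle=\eta(v)(0)$. Follow a path $v_1,v_2,\dots$ from a successor of $u$ until it reaches a hole $x$ or closes a cycle. Accordingly, let $B_0(u)$ be
$$\eta(u)\bigl(\langle v_1\rangle\cdots\langle v_m\rangle\cdot x\bigr)\quad\text{or}\quad\eta(u)\bigl(\langle v_1\rangle\cdots\langle v_{i-1}\rangle\cdot(\langle v_i\rangle\cdots\langle v_m\rangle)^+\bigr).$$
Both invariants hold for $d=0$.

For the step we use Kleene's path construction. Number the worlds $1,\dots,n$. Put $E^0_{vw}=B_d(v)$ if $(v,w)$ is a transition, and $E^0_{vw}=0$ otherwise. Define
$$E^k_{vw}=E^{k-1}_{vw}+E^{k-1}_{vk}\cdot E^{k-1}_{kw}+E^{k-1}_{vk}\cdot(E^{k-1}_{kk})^+\cdot E^{k-1}_{kw},$$
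$$B_{d+1}(u)=\eta(u)\Bigl(\ \sum_{v\text{ successor of }u}\bigl(B_d(v)+\sum_wE^n_{vw}\cdot B_d(w)\bigr)\Bigr).$$

By induction on $k$, the entries of $E^k_{vw}$ are roots of copies of $B_d(v)$. Its exits are roots of copies of $B_d(v')$ for predecessors $v'$ of $w$. Hence every added transition maps to a transition of $G$. Every world except the new root lies in a total block, and the new root has a successor. This proves invariant 1.

The same induction applies to any path $v=v_1,\dots,v_m,w$ whose inner worlds are at most $k$. Such a path is traced in $E^k_{vw}$, from an entry to an exit, through roots of copies of $B_d(v_1),\dots,B_d(v_m)$. So every finite path of $G$ from $u$ is traced from the root of $B_{d+1}(u)$. By König's lemma, so is every infinite path of $G$ from $u$. A path of $G[s]$ that enters a hole $x$ can be continued in a copy of $B_d(x)=s(x)$. Thus every path $\pi$ of $G[s]$ from $u$ has a lift $\pi'$ of this form.

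We prove invariant 2 by induction on the formula. Literals and Boolean connectives are immediate. Suppose $\mathsf A\psi$ has depth at most $d+1$ and is refuted by $\pi$. A state subformula of $\psi$ that fails at a position of $\pi$ also fails at that position of $\pi'$:

- at the first position, by the induction on formulas;
- at a root of a copy of some $B_d(v)$, by invariant 2 for $d$, since adding transitions cannot make a universal formula true;
- inside a copy of $s(x)$, because no transitions leaving that copy were added.

By positivity, $\pi'$ refutes $\psi$.

Finally, let $d$ be the depth of $\kappa$, and let $Z$ be the sum of $B_d(u)$ over all initial worlds $u$. The two invariants show that $Z[s]$ is good exactly when $s$ is a solution. The circuit has $O(n^3)$ gates. ∎

The blocks described by $Z$ may be exponentially large. We will only need their MSO theories.

**Lemma 14.** *If Symmetry holds, then $\mathrm{Net}(\kappa)\in\mathsf P$.*

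*Proof.* Goodness is expressed by an MSO sentence of some quantifier rank $q$. Let $\mathrm{th}(B)$ be the rank-$q$ MSO theory of a block $B$, and let $\mathcal B$ be the finite set of these theories. Our operations consist of disjoint unions and quantifier-free redefinitions. By the Feferman–Vaught theorem for MSO [18], they induce operations on $\mathcal B$.

Define a finite constraint language $\Gamma$ over the disjoint union of $\mathcal T$ and the power set of $\mathcal B$. It contains:

1. all subsets of $\mathcal T$;
2. for each label $a$, the pairs $(\alpha,S)$ such that $\alpha\in\mathcal T$ has label $a$ and $\mathrm{th}(\alpha)\in S$;
3. for each $k$-ary block operation $o$, the tuples $(S,S_1,\dots,S_k)$ with $o(S_1,\dots,S_k)\subseteq S$, where $o$ acts elementwise;
4. the unary relation of all sets that contain only theories of good blocks.

Take the circuit of Lemma 13. Introduce a CSP variable for each hole and a variable $S_g$ for each gate $g$. Impose the lists by (1), the input gates by (2), the other gates by (3), and goodness of the output by (4).

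A network solution gives a CSP solution in which every $S_g$ is a singleton. Conversely, in any CSP solution, induction along the circuit shows that $S_g$ contains the theory of the actual value of $g$. The output is therefore good. Thus $\mathrm{Net}(\kappa)$ reduces to $\mathrm{CSP}(\Gamma)$.

It remains to extend the operation $f$ from Symmetry to a cyclic operation preserving $\Gamma$. For subsets of $\mathcal B$, define
$$f(S^1,\dots,S^p)=\bigl\{\mathrm{th}\bigl(e[f(s_1,\dots,s_p)]\bigr)\ :\ \mathrm{th}(e[s_i])\in S^i\text{ for all }i\bigr\}.$$
Here $e$ ranges over all terms, and $s_1,\dots,s_p$ range over assignments to its variables. On tuples that mix types and sets, let $f$ take a fixed value. The extension is cyclic because the original operation is.

The relations (1) are preserved by conservativity. For (2), let $e$ be a single variable.

For (3), take $p$ tuples $(S^i,S^i_1,\dots,S^i_k)$ of the relation. For each $j$, take a member of $f(S^1_j,\dots,S^p_j)$, witnessed by a term $e_j$. Rename variables so that these terms share none, and combine their assignments. Under the $i$th combined assignment, the term $o(e_1,\dots,e_k)$ has its theory in $S^i$. This term witnesses the required membership in $f(S^1,\dots,S^p)$.

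For (4), suppose all $e[s_i]$ are good. No operation adds a transition leaving the value of a variable, and added transitions enter that value only at its root. So $e$ describes a gadget with a hole for each occurrence of a variable. Totality does not depend on the assignment. If $e$ has entries, take them as initial worlds to obtain a network solved by all $s_i$. By Symmetry, $e[f(s_1,\dots,s_p)]$ is good. If $e$ has no entries, this is immediate.

Proposition 3 now gives $\mathrm{CSP}(\Gamma)\in\mathsf P$. ∎

### Combining the two algorithms

**Theorem 15.** *If $\kappa$ satisfies Merging, Exchange and Symmetry, then $\mathrm{Policy}(\kappa)\in\mathsf P$.*

*Proof.* Let $G$ be the network obtained from the arena $\mathcal A$ by turning every choice world into a hole. Repeat the following steps.

1. Compute an optimal policy $\sigma$ of the current arena.
2. For each transition $(x,y)$ leaving a choice world, let $\mathrm{val}(x,y)$ be the type of $\eta(x)\cdot\mathcal A^\sigma_y$. Let $L_x$ be the set of these types, and put $\beta_x=\mathrm{val}(x,\sigma(x))$.
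3. If $G$ has no solution within these lists, reject.
4. If, for some $x$, no solution within the lists has $s(x)=\beta_x$, delete the transition $(x,\sigma(x))$ and return to step 1. Otherwise accept.

A deletion leaves $x$ with a successor, because step 3 found a solution with another value at $x$. Every round but the last deletes a transition. By Lemmas 12 and 14, the algorithm runs in polynomial time.

*Deletions and rejection are correct.* Let $\tau$ be a satisfying policy. Plugging $\mathcal A^\tau_x$ into each hole $x$ of $G$ gives $\mathcal A^\tau$ up to bisimulation. By optimality, $\mathcal A^\sigma_{\tau(x)}\succeq\mathcal A^\tau_{\tau(x)}$. Prefixing a single world is a thin context, so
$$\mathrm{val}(x,\tau(x))\sqsupseteq\mathcal A^\tau_x.$$
Hence $x\mapsto\mathrm{val}(x,\tau(x))$ is a solution within the lists. The algorithm neither rejects nor deletes a transition used by $\tau$.

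*Acceptance is correct.* Consider the last round. All solutions below are within the lists. Say that a solution $s$ *meets* $x$ if $s(x)\lhd\beta_x$ does not hold. We first show, by induction on $|Y|$, that every set $Y$ of holes is met by a single solution.

For $|Y|\le1$ this follows from steps 3 and 4. Otherwise take distinct $x,x'\in Y$. Let $s$ meet $Y\setminus\{x'\}$ and let $s'$ meet $Y\setminus\{x\}$. We may assume that neither meets all of $Y$.

Since thin models with the same label are comparable, $s(x)\succeq\beta_x\succeq s'(x)$. If one inequality is strict, then $s'(x)\prec s(x)$. Otherwise all three are $\approx$-equivalent. In that case $s'(x)$ is not safe, and it differs from $s(x)$ because only $s$ meets $x$. Either way, $s'(x)\lhd s(x)$. Symmetrically, $s(x')\lhd s'(x')$. Exchange gives a solution within the lists that meets all of $Y$.

Fix a solution $s$ meeting every hole. Adding to $\mathcal A^\sigma$ a world above $x$ with successor $y$ gives a cover. So optimality implies $\mathrm{val}(x,y)\preceq\beta_x$ for every successor $y$ of $x$. Consequently, for every $x$,
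$$s(x)=\beta_x,\qquad\text{or}\qquad s(x)\approx\beta_x\text{ and }s(x)\text{ is safe}.$$

Starting from $\sigma$, treat the worlds $x$ with $s(x)\ne\beta_x$ one at a time. Switch each to a successor $y$ with $\mathrm{val}(x,y)=s(x)$. We claim that every switch preserves optimality.

Let $\rho$ be the optimal policy before a switch, and let $\rho'$ be the policy after it. Root $\mathcal A^{\rho'}$ at $x$ and redirect all transitions entering $x$ to a new hole. This gives a loop $C$ with $C^\omega\sim\mathcal A^{\rho'}_x$. As $\rho$ and $\sigma$ are both optimal, $\mathcal A^\rho_w\approx\mathcal A^\sigma_w$ for all $w$. In particular, $\mathcal A^\rho_x\approx s(x)$. Therefore
$$C[s(x)]\equiv C[\mathcal A^\rho_x]\sim\eta(x)\cdot\mathcal A^\rho_y\equiv\eta(x)\cdot\mathcal A^\sigma_y\equiv s(x).$$
Since $s(x)$ is safe, $\mathcal A^{\rho'}_x\succeq s(x)\approx\mathcal A^\rho_x$.

For any other world $w$, the models $\mathcal A^{\rho'}_w$ and $\mathcal A^\rho_w$ arise, up to bisimulation, by plugging $\mathcal A^{\rho'}_x$ and $\mathcal A^\rho_x$ into the same context. Thus $\mathcal A^{\rho'}_w\succeq\mathcal A^\rho_w$, which proves the claim.

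The final policy $\tau$ is optimal. Hence $\mathcal A^\tau_x$ has type $\mathrm{val}(x,\tau(x))=s(x)$ for every choice world $x$. Since $s$ solves $G$, the policy $\tau$ is satisfying. ∎

### Deciding tameness

**Lemma 16.** *It is decidable whether a given $\kappa$ satisfies the three conditions.*

*Proof.* Consider finitely many unknown rooted gadgets. Each has a prescribed set of labelled holes, and may be required to be thin or to have a given root label. Form finitely many expressions from these gadgets and from given models, using plugging and $\omega$-powers. We claim that one can decide whether the unknowns can be chosen to satisfy a given Boolean combination of statements of the form "this expression satisfies this CTL\* formula".

The cases in which a root is a hole can be tried separately. Otherwise, unravel each unknown into a finitely branching tree whose leaves are marked by holes. Up to bisimulation, each expression arises from a bounded number of copies of these trees and the given models, by giving each marked leaf the successors of the appropriate root. This is an MSO transduction. The question is therefore whether an MSO sentence holds in some finitely branching forest. By Rabin's theorem this is decidable, and a satisfiable sentence has a regular model [14]. A regular model folds back into finite gadgets. This proves the claim.

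Using the claim, determine the profiles realised by models and by thin models, and find representatives by exhaustive search. Then compute $\sqsupseteq$ and $\succeq$ on these representatives. All statements about types are now Boolean combinations of known formulas. A failure of safety involves one unknown loop, and a failure of Merging involves two. So both are decidable.

In a counterexample to Exchange, identify holes $y\notin\{x,x'\}$ with the same pair $(s(y),s'(y))$. The result is still a counterexample, and it has at most $|\mathcal T|^2+2$ holes. Similarly, suppose a $p$-ary operation fails to preserve a solution set. Identifying holes with the same $p$-tuple of values gives a witness with at most $|\mathcal T|^p$ holes.

Only finitely many sets of holes, assignments and operations remain. To apply the claim to a network, add a root above its initial worlds and use the formula $\mathsf{AX}\kappa$. ∎

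*Proof of Theorem 2.* If $\varphi$ is tame, Theorem 15 and Lemma 5 put $\mathrm{Extend}(\varphi)$ in P. Lemma 4 then gives the enumeration algorithm.

Otherwise, some component has an NP-hard policy problem by Lemma 8, 9 or 10. By Lemma 5, $\mathrm{Extend}(\varphi)$ is NP-hard with $\Delta=\emptyset$. This is the existence problem of $\mathrm{Enum}(\varphi)$, which is therefore DelNP-hard. Lemma 4 gives the upper bounds.

Tameness is decidable by Lemmas 5 and 16. ∎

### Every conservative CSP occurs

The *conservative* version of $\mathrm{CSP}(\Gamma)$ allows an arbitrary list of values for each variable.

**Theorem 17.** *For every finite set $\Gamma$ of nonempty relations over a finite set $B$, there is a formula $\varphi_\Gamma$, built from literals by $\wedge$, $\vee$ and $\mathsf{AX}$, such that $\mathrm{Extend}(\varphi_\Gamma)$ and the conservative version of $\mathrm{CSP}(\Gamma)$ are equivalent under polynomial-time Turing reductions.*

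*Proof.* Use a marker proposition $m$, a proposition $p_Q$ for each $Q\in\Gamma$, and a proposition $q_i$ for each argument position. Over further propositions, choose satisfiable, pairwise contradictory conjunctions of literals $\nu_b$ for $b\in B$. Put
$$\Box\chi=\mathsf{AX}\neg m\ \vee\ \mathsf{AX}(m\vee\chi).$$
This says that if some successor is marked, then all unmarked successors satisfy $\chi$. In particular, it holds at every world with exactly one successor. Define
$$\varphi_\Gamma=\mathsf{AX}\bigwedge_{Q\in\Gamma}\Bigl(\neg p_Q\vee\bigvee_{(b_1,\dots,b_k)\in Q}\Box\bigwedge_{i=1}^k\bigl(\neg q_i\vee\Box\,\mathsf{AX}\nu_{b_i}\bigr)\Bigr).$$
As in Lemma 5, we may work with arenas whose root is fixed.

Given a CSP instance, create a choice world for each variable. For each $b$ in its list, give it a successor that satisfies $\nu_b$ and loops. For each constraint $Q(x_1,\dots,x_k)$, give the root a fixed successor labelled $p_Q$. That world leads to a marked looping world and to fixed worlds labelled $q_1,\dots,q_k$. The $i$th of these leads to the marked world and to the choice world of $x_i$. Policies making $\varphi_\Gamma$ true correspond to solutions of the instance.

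Conversely, consider any arena with a fixed root. Call a world *active* if it is fixed and has a marked successor. Under every policy, an inactive world satisfies all formulas $\Box\chi$.

Thus the only requirements come from active successors $c$ of the root that satisfy some $p_Q$. Each asks for a tuple $(b_1,\dots,b_k)\in Q$ with the following property. Whenever $e$ is an unmarked active successor of $c$ satisfying $q_i$, every unmarked successor $x$ of $e$ must satisfy $\mathsf{AX}\nu_{b_i}$.

For each such $c$ and $Q$, introduce variables for the entries of the tuple and constrain them by $Q$. Introduce one variable for each such world $x$. Its list consists of the values $b$ for which some policy makes $\mathsf{AX}\nu_b$ true at $x$. Identify this variable with the corresponding entries, intersecting lists as needed.

Under any policy, at most one formula $\mathsf{AX}\nu_b$ holds at $x$, and its truth depends only on the choice at $x$, if there is one. The resulting conservative instance is therefore equivalent to the given one. ∎

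Taking $\Gamma$ to consist of $x+y+z=0$ and $x+y+z=1$ modulo 2 gives the last formula of Example 1.

## 5 Conclusion and outlook

With protected transitions, every fixed universal CTL\* formula has a submodel enumeration problem that is either in DelP or DelNP-complete. Three decidable conditions determine which case holds. The tractable formulas include specifications handled by memoryless games, and they realise every tractable conservative CSP.

Two questions remain. The first is to classify the formulas that are not tame when no transition is protected. Existence then asks for a simple lasso with a prescribed trace, an infinite-word analogue of the problem in [3]. The second is to extend Theorem 2 to the universal $\mu$-calculus. Our proof of Lemma 13 relies on the bounded nesting of path quantifiers, so that extension needs a new argument.
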